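# How Much Can State-Dependent Risk Aversion Earn? Horizon Bounds for Time-Consistent Mean-Variance DC Pension Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a time-consistent mean-variance pension saver can gain over the riskless asset in $T$ periods, when both the risk aversion function and the portfolio constraints may be chosen. Returns are i.i.d. and arbitrage-free, and the riskless asset is always available. For a deterministic wage, the expected gain of every Nash equilibrium is at most a constant times $T^2$ times the saver's risk tolerance. This holds whenever the risk tolerance is nondecreasing in forward wealth and in time, and also whenever the tolerance and its variation over time are bounded by a concave function of forward wealth. Precommitment, by contrast, gains exponentially in $T$. The exponent 2 is attained in a class of finite markets. For a random wage the bound can fail. We then consider asymptotically linear risk tolerance, a positive interest rate, compact convex solvency constraints, and wages that grow more slowly than the riskless asset. If a portfolio with a negative premium is allowed, the expected pension is an exponentially vanishing fraction of the riskless outcome. Otherwise it is at most a fixed multiple of that outcome.

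## 1. Introduction

A member of a defined contribution (DC) plan invests for several decades, and much of the reason for holding stocks is that their premium compounds over that time. A criterion for DC investment should therefore be judged by how much of this compounding it preserves.

For the mean-variance criterion, the answer depends on how time inconsistency is handled. Let $s$ be the squared one-period Sharpe ratio and $\lambda$ a constant risk tolerance. The precommitment strategy of Li and Ng [1] has expected gain $\lambda((1+s)^T-1)$ over the riskless asset. The Nash equilibrium of the game between the investor's successive selves gains only $\lambda sT$ (Basak and Chabakauri [2]; Björk and Murgoci [3]). Bäuerle and Jaśkiewicz [4] compare the two.

The constant-tolerance equilibrium invests an amount that ignores wealth, and the accepted remedy is to make risk aversion depend on the state. Björk et al. [5] and Wu [6] take it inversely proportional to wealth, and Cui et al. [7] use a piecewise linear tolerance. Wang and Chen [8] bring the inverse-wealth form to a DC plan with wage income, and solve it under the proviso that wealth stays positive. Portfolio constraints are a second remedy [9, 10].

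The evidence on these remedies is mixed. Van Staden et al. [11, 12] document the poor performance of the inverse-wealth form. Bensoussan et al. [13] show that a short-selling ban can improve the equilibrium, and that the bond alone sometimes beats both versions. On the other hand, Cui et al. [14] find a wealth-dependent trade-off that supports the precommitment strategy itself, although it can be negative. Each of these results concerns a particular functional form. The general theory, such as [15], addresses existence and uniqueness. To our knowledge, no bound is known on what the whole class of state-dependent risk aversions can achieve.

The goal of this paper is to find such a bound. The contributions are as follows; throughout, returns are i.i.d. and the riskless asset is always permitted.

(1) For a deterministic wage, the equilibrium gain is $O(T^2)$ in units of risk tolerance, under either a monotonicity condition or a bounded variation condition (Theorem 6). The constraints are otherwise arbitrary, and neither a closed form nor any continuity is needed.

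(2) Consequently, with a deterministic wage and positive balances, no risk tolerance of at most linear growth yields a long-run expected growth rate above that of riskless saving (Corollary 7).

(3) The exponent 2 is sharp in a class of finite markets (Theorem 9). State dependence can thus beat the linear rate of [2], but under these conditions it cannot restore compounding.

(4) For a random wage, we bound the long-run outcome of the model of [8], and of all its lower-order perturbations, once a compact convex solvency constraint is imposed (Theorem 12). If a portfolio with a negative premium is allowed and the wage does not shrink in mean square, the second moment of the pension grows at the lowest rate that any strategy can produce.

Section 2 formulates the model. Sections 3 and 4 treat deterministic and random wages. Section 5 gives a numerical illustration, and Section 6 concludes. The longer proofs are in the appendices.

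## 2. Model Formulation

We use the dynamics of [8]. The balance $X_t$ and the wage $Y_t$ satisfy

$$X_{t+1}=r(X_t+cY_t)+P_t'u_t,\qquad Y_{t+1}=q_tY_t,\qquad t=0,\dots,T-1. \tag{1}$$

Here $r\ge1$ is the riskless return and $c\ge0$ is the contribution rate. The vectors $P_t$ and $u_t$ are the excess returns and the amounts held in risky assets. The initial state is $(x_0,y_0)$ with $y_0>0$. We write $B_T$ for the terminal wealth when $u\equiv0$.

**Assumption 1.** The pairs $(P_t,q_t)$ are i.i.d. and square integrable, with $q_t>0$. The mean $\mu=\mathrm E P$ is nonzero and $\Sigma=\operatorname{Cov}(P)$ is positive definite. There is no arbitrage: $\mathbb P(P'u<0)>0$ for all $u\ne0$. In Section 3, the wage is instead any deterministic positive sequence $(y_t)$.

Put $s=\mu'\Sigma^{-1}\mu$ and $p=\inf_{|u|=1}\mathbb P(P'u<0)$. Lower semicontinuity and compactness give $p>0$.

By the fundamental theorem of asset pricing [16], there is a square integrable $Z=Z(P)\ge0$ with $\mathrm EZ=1$ and $\mathrm E[ZP]=0$. Fix one and put $\nu=\operatorname{Var}Z$. If

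$$Z_0=1-\mu'\Sigma^{-1}(P-\mu)$$

is nonnegative, we may take $Z=Z_0$, and then $\nu=s$.

**Assumption 2.** The balance takes values in $I$, which is $\mathbb R$ or $(0,\infty)$. The position $u_t$ must lie in a set $U_t(x,y)$ that contains $0$ and keeps the next balance in $I$ almost surely.

A strategy is a Borel feedback rule that respects these sets and generates square integrable balances from every starting state. At $(t,x,y)$ the member maximizes

$$J_t=\mathrm E_{t,x,y}[X_T]-\gamma_t(x,y)\operatorname{Var}_{t,x,y}[X_T],\qquad 0<\gamma_t<\infty .$$

We call $\lambda_t=1/(2\gamma_t)$ the *risk tolerance*.

**Definition 3** ([3]). A strategy is an *equilibrium* if, at every $(t,x,y)$, changing only the position at date $t$ within $U_t(x,y)$ cannot increase $J_t$. A change that makes the second moment infinite has value $-\infty$.

For an equilibrium, let $g_t$, $h_t$ and $v_t=h_t-g_t^2$ be the conditional mean, second moment and variance of $X_T$, and let $V_t$ be the value of $J_t$. The equilibrium position maximizes

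$$2\lambda_t\,\mathrm Eg_{t+1}-\mathrm Ev_{t+1}-\operatorname{Var}g_{t+1}
=2\lambda_t\,\mathrm Eg_{t+1}-\mathrm Eh_{t+1}+(\mathrm Eg_{t+1})^2, \tag{2}$$

where the functions are evaluated at $(X_{t+1},Y_{t+1})$.

*Remark 4.* Equilibria need not be unique. Our upper bounds hold for every equilibrium that exists.

## 3. Equilibrium Gain under a Deterministic Wage

### 3.1. A Bound on the Equilibrium Variance

Define the *forward wealth*

$$W_t=r^{T-t}X_t+c\sum_{k=t}^{T-1}r^{T-k}y_k .$$

Then $W_0=B_T$, $W_T=X_T$, and

$$W_{t+1}=W_t+P_t'\theta_t,\qquad \theta_t=r^{T-t-1}u_t .$$

The range $I_t$ of $W_t$ satisfies $I_t\subset I_{t+1}\subset I$. In this section we regard $\lambda_t,g_t,v_t$ as functions of $w\in I_t$. The expected gain over riskless saving is $G_t(w)=g_t(w)-w$.

**Proposition 5.** *Every equilibrium satisfies, for $t<T$ and $w\in I_t$,*

$$v_t(w)\le 2\lambda_t(w)G_t(w)+2\sum_{k=t+1}^{T-1}\big(\lambda_k(w)-\lambda_{k-1}(w)\big)G_k(w). \tag{3}$$

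*Proof.* At date $k$ the member may choose $\theta_k=0$, which leaves the forward wealth at $w$. By (2),

$$v_k(w)-v_{k+1}(w)\le2\lambda_k(w)\big(G_k(w)-G_{k+1}(w)\big).$$

Sum over $k=t,\dots,T-1$ by parts, using $v_T=G_T=0$. ∎

### 3.2. The Quadratic Bound

Put

$$\Gamma_T=\min_{k\ge1}\ \lceil T/k\rceil\big(\lceil T/k\rceil+1\big)\big((1+\nu)^k-1\big).$$

The choice $k=1$ gives $\Gamma_T\le\nu T(T+1)$. If $\nu\le1$, the choice $k=\lfloor1/\nu\rfloor$ gives $\Gamma_T\le8(1+\nu T)^2$.

**Theorem 6.** *Let Assumptions 1 and 2 hold with a deterministic wage, and consider any equilibrium.*

*(a) Suppose that a concave function $L:I\to(0,\infty)$ satisfies*

$$\lambda_t(w)+\sum_{k=t+1}^{T-1}|\lambda_k(w)-\lambda_{k-1}(w)|\le L(w)\qquad(t<T,\ w\in I_t). \tag{4}$$

*Then*

$$|\mathrm EX_T-B_T|\le\Gamma_TL(B_T),\qquad \operatorname{Var}X_T\le2\Gamma_TL(B_T)^2 .$$

*(b) Suppose that $\lambda_t(w)$ is nondecreasing in $t$ and in $w$. Then*

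$$\mathrm EX_T-B_T\le p^{-1}T(T+1)\,\lambda_{T-1}(B_T).$$

*Proof.* For $\chi>0$, put $a_j=j(j+1)\chi^2$. We use the following implication, valid for $j\ge1$:

$$z>a_j\quad\Longrightarrow\quad z>a_{j-1}+\chi\sqrt{2z}. \tag{5}$$

Indeed, $z-\chi\sqrt{2z}$ is strictly increasing for $z\ge\chi^2/2$, and $\chi\sqrt{2a_j}\le2j\chi^2=a_j-a_{j-1}$.

(a) Start from $W_t=w$, let $t<t'\le T$, and put $\zeta=Z(P_t)\cdots Z(P_{t'-1})$. Then

$$\mathrm E\zeta=1,\qquad \operatorname{Var}\zeta=(1+\nu)^{t'-t}-1,\qquad \mathrm E[\zeta W_{t'}]=w .$$

The last identity follows from independence and $\mathrm E[ZP]=0$. It implies

$$G_t(w)-\mathrm E[\zeta G_{t'}(W_{t'})]=-\operatorname{Cov}\big(\zeta,g_{t'}(W_{t'})\big).$$

Since $\operatorname{Var}g_{t'}(W_{t'})\le v_t(w)$, the Cauchy–Schwarz inequality gives

$$\big|G_t(w)-\mathrm E[\zeta G_{t'}(W_{t'})]\big|\le\sqrt{\big((1+\nu)^{t'-t}-1\big)\,v_t(w)}. \tag{6}$$

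This inequality holds for every strategy.

Fix $k\ge1$ and let $\chi^2=(1+\nu)^k-1$. We prove by backward induction that

$$|G_t(w)|\le a_jL(w),\qquad j=\lceil (T-t)/k\rceil .$$

This is trivial at $T$. For $t<T$, let $z=|G_t(w)|/L(w)$ and suppose that $z>a_j$. By (3), (4) and the induction hypothesis, $v_t(w)\le2zL(w)^2$.

Take $t'=T-(j-1)k$, so that $1\le t'-t\le k$. The induction hypothesis and Jensen's inequality give

$$\big|\mathrm E[\zeta G_{t'}(W_{t'})]\big|\le a_{j-1}\mathrm E[\zeta L(W_{t'})]\le a_{j-1}L(w).$$

Hence (6) yields $z\le a_{j-1}+\chi\sqrt{2z}$, contradicting (5). Minimizing over $k$ proves the bound on the mean. The bound on the variance then follows from (3) and (4).

(b) Write $\bar\lambda=\lambda_{T-1}$ and take $\chi^2=1/p$. We prove by backward induction that $G_t(w)\le a_j\bar\lambda(w)$, where $j=T-t$.

Suppose that $z=G_t(w)/\bar\lambda(w)>a_j$. The coefficients of the $G_k(w)$ in (3) are nonnegative and sum to $2\bar\lambda(w)$. Therefore $v_t(w)\le2z\bar\lambda(w)^2$.

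The event $\{W_{t+1}\le w\}$ has probability at least $p$. On this event, the induction hypothesis and monotonicity give

$$g_{t+1}(W_{t+1})\le w+a_{j-1}\bar\lambda(w).$$

The mean of $g_{t+1}(W_{t+1})$ is $w+z\bar\lambda(w)$. Thus

$$p(z-a_{j-1})^2\bar\lambda(w)^2\le v_t(w)\le2z\bar\lambda(w)^2,$$

which again contradicts (5). ∎

For example, let $I=(0,\infty)$ and let $\gamma(x)$ be any time-independent nonincreasing function of the balance. The balance grows under riskless saving, so part (b) applies and gives

$$\mathrm EX_T-B_T\le \frac{T(T+1)}{2p\,\gamma(B_T)} .$$

The next result allows arbitrary dependence on time.

**Corollary 7.** *Let Assumptions 1 and 2 hold with a deterministic wage and $I=(0,\infty)$. Suppose that $\lambda_t\le\ell(1+x)$ at every balance $x$, with $\ell$ independent of $t$ and $T$. Then every equilibrium satisfies*

$$\mathrm EX_T\le B_T+2\ell T\Gamma_T(1+B_T),$$

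*and hence $\limsup_{T\to\infty}T^{-1}\log(\mathrm EX_T/B_T)\le0$.*

*If moreover $y_t=O(r^t)$ and $\delta>0$ is fixed, then for large $T$ no equilibrium has $\mu'u_t\ge\delta X_t$ at all dates.*

*Proof.* Since $X_t\le W_t$, condition (4) holds with $L(w)=2T\ell(1+w)$. Also $B_T\ge x_0>0$. For the last claim, such a strategy has $\mathrm EX_T\ge x_0(r+\delta)^T$, whereas $B_T=O(Tr^T)$. ∎

In this setting, no choice of risk aversion and constraints supports, at long horizons, a fixed mix or a glide path whose premium stays above a positive level.

*Remark 8.* With $t'=T$, inequality (6) is the Hansen–Jagannathan bound [17], which permits an exponential gain. Equilibrium controls the conditional variance at every date, so the bound can be restarted after each block of $k$ periods. Using conditional variances in this way is familiar from the theory of BMO martingales [18].

### 3.3. Sharpness of the Exponent

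Consider one risky asset with $\mu>0$ and variance $\sigma^2$. Suppose that $P$ takes distinct nonzero values $\xi_1,\dots,\xi_N$, with $N\ge3$ and probabilities $\omega_i>0$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $P$ conditional on $P\ne\xi_i$. We require

$$\text{the ratios }\xi_i/\xi_j\ (i\ne j)\text{ are all distinct},\qquad
s_*:=\max_i\frac{\mu_i^2/\sigma_i^2+\omega_i}{1-\omega_i}<2s. \tag{7}$$

These conditions are met by sufficiently fine, equally weighted and slightly perturbed discretizations of any bounded arbitrage-free law with positive mean. Indeed, $s_*-s\to0$ as the discretization is refined.

**Theorem 9.** *In an arbitrage-free market satisfying (7), there is $b>0$, depending only on the law of $P$, with the following property. Let $I=\mathbb R$, and fix any $T$, $\Lambda>0$, initial balance and deterministic wage. Then one can choose*

*(i) a risk tolerance satisfying (4) with $L\equiv\Lambda$, with no portfolio constraints; and also*

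*(ii) constraint sets containing $0$, with the constant risk tolerance $\Lambda$,*

*so that, in each case, an equilibrium exists and every equilibrium satisfies*

$$\mathrm EX_T-B_T\ge V_0-B_T\ge b\Lambda T^2 .$$

*Proof.* See Appendix A. ∎

Case (i) shows that the exponent in Theorem 6(a) is sharp even without constraints. Case (ii) shows that it is sharp in both parts of that theorem. The tolerance constructed in (i) is neither continuous nor monotone.

## 4. Equilibrium Wealth under a Random Wage

*Remark 10.* Theorem 6 does not extend to all random wages. Take $r=1$, $c>0$, a constant $\lambda$, no constraints, and a market with $\mathbb P(Z_0<0)>0$. Let $q=1-\varepsilon\mathbf 1_{\{Z_0<0\}}$ with $0<\varepsilon<1$. Backward induction in (2) gives

$$g_t=x+\lambda s(T-t)+\beta_ty,\qquad u_t=\Sigma^{-1}\big(\lambda\mu-\beta_{t+1}y\operatorname{Cov}(P,q)\big),$$

where $\beta_T=0$ and $\beta_t=c+\beta_{t+1}\mathrm E[Z_0q]$; the variance depends on $y$ only. Since $\mathrm E[Z_0q]>1$, the mean $\mathrm EX_T$ grows exponentially, although $B_T\le x_0+cy_0T$. The cause is the hedging demand identified in [2].

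We now turn to the risk aversion of [8]. Its objective is meaningless at nonpositive balances, so we impose solvency.

**Assumption 11.** We have $I=(0,\infty)$, $r>1$, $c>0$, and

$$U_t(x,y)=\{r(x+cy)\pi:\pi\in\Delta\}.$$

The set $\Delta$ is compact and convex, contains $0$, and contains some $\pi$ with $\mu'\pi>0$. Almost surely, $1+P'\pi>0$ for all $\pi\in\Delta$. There are constants $\ell,C>0$ and $\eta\in(0,1]$, independent of $t$ and $T$, such that

$$|\lambda_t(x,y)-\ell x|\le C(1+x)^{1-\eta}.$$

The risk aversion $\gamma/x$ corresponds to $\ell=1/(2\gamma)$. Put

$$m=\min_{\pi\in\Delta}\mathrm E(1+P'\pi)^2\in(0,1].$$

Then $m<1$ exactly when some $\pi\in\Delta$ has $\mu'\pi<0$.

**Theorem 12.** *Let Assumptions 1 and 11 hold. For each horizon $T$, let $X_T$ be the terminal wealth of an arbitrary equilibrium.*

*(a) If $m<1$ and $\mathrm Eq^2\ge1$, then*

$$\lim_{T\to\infty}\frac1T\log\mathrm EX_T^2=\log\max\{r^2m,\ \mathrm Eq^2\}.$$

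*No sequence of strategies has a smaller rate. If also $\mathrm Eq^2<r^2$, then $\mathrm EX_T/\mathrm EB_T\to0$ exponentially fast.*

*(b) If $m=1$ and $q\le\bar q<r$ almost surely for a constant $\bar q$, then $\mathrm EX_T^2=O(r^{2T})$. In particular, $\mathrm EX_T/\mathrm EB_T$ is bounded.*

*Proof.* See Appendix B. ∎

The mechanism in (a) is as follows. The last selves take risks in proportion to wealth. For an early self the resulting variance dominates the objective, and the available way to reduce it is to pass on less wealth. Part (b) includes long-only plans whose assets have nonnegative premiums. They prevent this collapse, but still earn no compounding premium.

*Remark 13.* Equilibria exist, for instance, when $\lambda_t=\ell x$ and $q$ has a density conditional on $P$. Inductively, $g_{t+1}$ and $h_{t+1}$ are Borel, homogeneous of degrees 1 and 2, and bounded by multiples of $x+y$ and $(x+y)^2$. By homogeneity, a change of $\pi$ acts as a dilation of $q$. Dilations are continuous in $L^1((1+q)^2dq)$, so (2) is continuous in $\pi$. It therefore has a maximizer that is Borel in $y/x$.

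## 5. Numerical Illustration

The monthly calibration in [8] has $r=1.0115$, $\mathrm Eq^2=1.0040$ and, from its Table 1, $s\approx0.0149$.

First take a deterministic wage, $T=480$, and a return law with these moments and $Z_0\ge0$. Per unit of risk tolerance, the expected gain is about $7.2$ in the constant-tolerance equilibrium and about $1210$ under precommitment. With $k=120$, Theorem 6(a) shows that no risk aversion satisfying (4) with $L\equiv1$ gains more than $98$, whatever the constraints.

Next take the random wage. Suppose that Assumption 11 holds and that $\Delta$ contains $-\Sigma^{-1}\mu/(1+s)$. Then $m=1/(1+s)$ and $r^2m\approx1.0081$. By Theorem 12(a), the root mean square pension grows asymptotically by about $0.4\%$ per month of horizon. The riskless asset earns $1.15\%$ per month.

## 6. Conclusion

For i.i.d. arbitrage-free returns and constraints that permit the riskless asset, we have obtained the following.

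(1) With a deterministic wage, and under either condition of Theorem 6, the equilibrium gain is at most quadratic in the horizon, in units of risk tolerance. The exponent is attained in the markets (7).

(2) With a random wage, inverse-wealth risk aversion earns no compounding premium under the conditions of Theorem 12. In case (a) of that theorem it minimizes the growth rate of the second moment of the pension.

We have not determined whether a monotone risk aversion can attain the quadratic rate without constraints. Nor do we know the analogue of Theorem 6 for wages that are random but independent of the market.

## Appendix

Auxiliary notation is local to each appendix.

### A. Proof of Theorem 9

A *node* is a return history of length $t\in\{0,\dots,T-1\}$. A *plan* assigns a position $\theta_a$ to each node $a$. Let $G_a$ and $v_a$ be the conditional mean and variance, at $a$, of the plan's remaining gain $\sum_{k\ge t}\theta_kP_k$.

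**Step 1: a plan with quadratic gain.** We find constants $\Lambda_0,b_0>0$ and, for every $T$, a plan with positive positions such that

$$v_a<\Lambda_0G_a\ \text{ at all nodes},\qquad G_a^2>s_*v_a\ \text{ at dates }t\le T-2,\qquad G_{\rm root}>b_0T^2. \tag{A.1}$$

Fix $\alpha>2/\mu$. For an integer $n_0$ chosen below, label date $t$ by $n=n_0+T-t$, and write $P_{(n)}=P_t$. Define

$$D_{n_0+T}=(n_0+T)^2,\qquad D_{n-1}=\min\{D_n(1-\alpha P_{(n)}/n),\ (n-1)^2\}.$$

The plan is $\theta=\alpha D_n/n+M$, with a constant $M>0$ also chosen below. Thus it pursues a target at distance $D_n$, and lowers the target whenever that distance would exceed $n^2$.

Put $f_j=(1-\alpha P_{(j)}/j)\,j^2/(j-1)^2$. As $j\to\infty$, the quantity $j\log f_j$ differs from $2-\alpha P_{(j)}$ by a uniformly vanishing amount. Since $2-\alpha\mu<0$, there are $\beta,\delta>0$ and $n_0$ such that

$$f_j>0,\qquad \mathrm Ef_j^{\beta j}\le e^{-\delta}\qquad(j>n_0).$$

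Enlarge $n_0$ so that $\beta n_0\ge2$ and $\delta n_0\ge2$.

Condition on a node with label $n$, and put

$$z_k=D_k/k^2\le1,\qquad \Pi_k=f_n\cdots f_{k+1},\qquad \Pi_n=1,\qquad \Pi^*=\max_{n_0\le k\le n}\Pi_k .$$

By telescoping, the positions $\alpha D_j/j$ have remaining gain $D_n-R$, where

$$R=D_{n_0}+\sum_{k=n_0}^{n-1}k^2(z_{k+1}f_{k+1}-1)^+ .$$

Let $F_k=z_n\Pi_k/z_k$. The recursion $z_k=\min\{z_{k+1}f_{k+1},1\}$ gives $F_n=1$ and $F_k=\max\{F_{k+1},z_n\Pi_k\}$. Hence

$$(z_{k+1}f_{k+1}-1)^+=\frac{F_k-F_{k+1}}{F_{k+1}}\le F_k-F_{k+1}.$$

The sum in $R$ is therefore at most $n^2(z_n\Pi^*-1)^+\le D_n(\Pi^*-1)$. It follows that

$$0\le R\le D_n\big[(n_0/n)^2\Pi^*+\Pi^*-1\big]. \tag{A.2}$$

For $y>0$ and $d\ge2$, Bernoulli's inequality gives $((y-1)^+)^2\le4y^d/d^2$. Jensen's inequality gives $\mathrm Ef_j^{\beta k}\le e^{-\delta k/j}$ for $k\le j$. Thus

$$\mathrm E(\Pi^*-1)^2\le\sum_{k=n_0}^{n-1}\frac4{\beta^2k^2}\exp\Big(-\delta k\sum_{j=k+1}^n\frac1j\Big).$$

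A term with $k\ge n/2$ is at most $Cn^{-2}e^{-\delta(n-k)/2}$. For $k<n/2$, the exponential is at most

$$\Big(\frac{k+1}{n+1}\Big)^{\delta k}\le\Big(\frac{k+1}{n+1}\Big)^22^{2-\delta k},$$

so the term is at most $Cn^{-2}2^{-\delta k}$. The whole sum is thus $O(n^{-2})$. By (A.2),

$$\|R\|_2\le C_0D_n/n,$$

with $C_0$ independent of the node and of $T$.

Let $G^\circ$ and $v^\circ$ be the mean and variance of $D_n-R$. We have $G^\circ\ge0$, because the positions and $\mu$ are positive. With $\tau=T-t$,

$$G_a=G^\circ+M\mu\tau,\qquad \sqrt{v_a}\le\sqrt{v^\circ}+M\sigma\sqrt\tau .$$

Set $n_1=2C_0\max\{1,\sqrt{2s}\}$ and distinguish two cases.

- If $n\ge n_1$, then $G^\circ\ge D_n/2\ge\sqrt{2sv^\circ}$ and $v^\circ\le C_0^2D_n\le2C_0^2G^\circ$. For $\tau\ge2$ we have $\mu\tau\ge\sqrt{2s}\,\sigma\sqrt\tau$, and so $G_a^2\ge2sv_a$.
- If $n<n_1$, then $\sqrt{v^\circ}\le C_0n_1$. Since $s_*<2s$, a large fixed $M$ ensures $G_a^2>s_*v_a$ for $\tau\ge2$.

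In both cases $v_a\le2v^\circ+2M^2\sigma^2\tau$ is at most a fixed multiple of $G_a$. At the root, $G_a\ge T^2/2$ in the first case and $G_a\ge M\mu T^2/n_1$ in the second. This proves (A.1).

**Step 2: general position.** The forward wealth $w_a$ at node $a$ is $B_T$ plus a linear form in the positions at the proper ancestors of $a$. Distinct nodes have distinct forms.

Let $a$ have date $t$, let $a',a''$ be nodes of later dates, and let $i\ne j$. Consider the relation

$$\xi_j(w_{a'}-w_a)=\xi_i(w_{a''}-w_a). \tag{A.3}$$

We claim that it holds identically in the positions only if $a'$ and $a''$ are the $i$th and $j$th children of $a$.

The position at the parent of $a'$ appears on the left, so it must appear in $w_{a''}$. The same holds with $a'$ and $a''$ exchanged. Hence they have a common parent $d$. If they are its $k$th and $l$th children, then $\xi_j\xi_k=\xi_i\xi_l$, and (7) forces $(k,l)=(i,j)$. Relation (A.3) now reads $(\xi_j-\xi_i)(w_d-w_a)=0$, so $d=a$.

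The tree is finite and the inequalities (A.1) are strict. We may therefore perturb the plan so that all the $w_a$ are distinct and (A.3) holds only in the case just described.

Finally, multiply all positions by $\Lambda/\Lambda_0$. Then $v_a<\Lambda G_a$ and $G_{\rm root}>(b_0/\Lambda_0)\Lambda T^2$, and the middle inequality of (A.1) is unchanged.

**Step 3: proof of (ii).** If $a$ has date $t$, allow the positions $\{0,\theta_a\}$ at $(t,w_a)$. Allow only $0$ elsewhere. Choosing $0$ at a node ends all trading, because no later node has the same wealth. Following the plan adds $G_a-v_a/(2\Lambda)>G_a/2$ to the objective. By backward induction, the plan is the unique equilibrium.

**Step 4: proof of (i).** Let $0<\varepsilon\le\Lambda/T$ and $\theta^\varepsilon=\varepsilon\mu/\sigma^2$. Let $A_t$ be the set of wealth levels of the date-$t$ nodes. Define finite sets by

$$E_T=\emptyset,\qquad E_t=A_t\cup\bigcup_i(E_{t+1}-\theta^\varepsilon\xi_i).$$

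At $(t,w)$, say that $\theta$ *hits* if $w+\theta\xi_i\in E_{t+1}$ for some $i$. Only finitely many positions hit. Define the risk tolerance as follows.

- At $w_a\in A_t$, set $\lambda_t=v_a/G_a$.
- On $E_t\setminus A_t$, choose $\lambda_t\in[\Lambda/(2T),\Lambda/T]$ so that $\lambda_t\mu/\sigma^2$ does not hit.
- Off $E_t$, set $\lambda_t=\varepsilon$.

Each $w$ is the wealth of at most one node, so $\sum_t\lambda_t(w)\le2\Lambda$. Thus (4) holds with $L\equiv4\Lambda$.

For small $\varepsilon$ we prove the following by backward induction, with $\tau=T-t$.

- A maximizer exists at every state.
- Off $E_t$ the unique maximizer is $\theta^\varepsilon$, so $G_t=\varepsilon s\tau$ and $v_t=\varepsilon^2s\tau$ there.
- At $w_a\in A_t$ the unique maximizer is $\theta_a$.
- On $E_t$ we have $v_t\ge\eta_t$, where $\eta_t>0$ does not depend on $\varepsilon$.

At $T-1$ the unique maximizer is $\lambda_t\mu/\sigma^2$, which equals $\theta_a$ at a node. So all four claims hold.

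Let $t\le T-2$. On positions that do not hit, the objective is a strictly concave quadratic with maximizer $\lambda_t\mu/\sigma^2$. A position that hits produces variance at least $\eta_{t+1}\min_i\omega_i$.

*Case $w\notin E_t$.* The position $\theta^\varepsilon$ does not hit, and it gives $J_t-w=\varepsilon s\tau/2>0$. Consider a position that hits and produces variance $v$. By (6) with $t'=T$, it gives

$$J_t-w\le\sqrt{(1+\nu)^Tv}-\frac v{2\varepsilon}.$$

The lower bound on $v$ makes this negative for small $\varepsilon$.

*Case $w\in E_t\setminus A_t$.* The maximum is attained, either at $\lambda_t\mu/\sigma^2$ or at one of the finitely many positions that hit. The resulting variance is at least

$$\min\big\{s\Lambda^2/(2T)^2,\ \eta_{t+1}\min_i\omega_i\big\}.$$

*Case $w=w_a\in A_t$.* The planned position gives $J_t-w=G_a/2$ and variance $v_a>0$.

Every point of $E_{t+1}$ either lies in $A_{t+1}$ or is within $O(\varepsilon)$ of the wealth of a node of date at least $t+2$. If a position hits for two outcomes $i\ne j$, the corresponding nodes satisfy (A.3) up to $O(\varepsilon)$. For small $\varepsilon$ they satisfy it exactly, since the tree is finite. By Step 2, the position is then $\theta_a$.

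So any other position $\theta$ hits for at most one outcome $i$. Then

$$g_{t+1}(W_{t+1})=w+\varepsilon s(\tau-1)+H,$$

where $H=\theta P$ on $\{P\ne\xi_i\}$ and $H$ equals some number $y$ otherwise. We have

$$\mathrm EH=\theta\mu_i+\omega_i(y-\theta\mu_i),\qquad
\operatorname{Var}H=(1-\omega_i)\big[\theta^2\sigma_i^2+\omega_i(y-\theta\mu_i)^2\big].$$

By Cauchy–Schwarz, $(\mathrm EH)^2\le s_*\operatorname{Var}H$. The deviation therefore gives

$$J_t-w\le\varepsilon sT+\frac{\lambda_ts_*}2=\varepsilon sT+\frac{s_*v_a}{2G_a}.$$

By (A.1), this is less than $G_a/2$ for small $\varepsilon$. The induction is complete.

An equilibrium therefore exists. It is Borel because each $\theta_t$ is constant off a finite set. Every equilibrium follows the plan from the root, so $V_0-B_T=G_{\rm root}/2$. Replacing $\Lambda$ by $\Lambda/4$ proves (i), and $b=b_0/(8\Lambda_0)$ works in both cases. ∎

### B. Proof of Theorem 12

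Constants $C$ do not depend on $T$, $t$, the state or the equilibrium.

**Step 1: the last $n$ periods.** Put $m_1(\pi)=1+\mu'\pi>0$ and $m_2(\pi)=m_1^2+\pi'\Sigma\pi$. Starting from $\alpha_0=K_0=1$, let $\pi_n$ maximize

$$F_n=2\ell r\alpha_nm_1-r^2K_nm_2+r^2\alpha_n^2m_1^2$$

over $\Delta$, and set

$$\alpha_{n+1}=r\alpha_nm_1(\pi_n),\qquad K_{n+1}=r^2K_nm_2(\pi_n).$$

This is a constrained version of the wage-free recursion in [6, 8]; compare [10]. The ratio $\rho_n=\alpha_n^2/K_n$ satisfies

$$\rho_{n+1}=\frac{\rho_n}{1+\pi_n'\Sigma\pi_n/m_1(\pi_n)^2}. \tag{B.1}$$

Thus $\rho_n\le1$, and each $F_n$ is strongly concave. Since some $\pi\in\Delta$ has $\mu'\pi>0$, we have $\pi_0\ne0$ and $\rho_1<1$.

Write $z=1+y$, $S=x+z$, $\delta=z/S$ and $\eta_n=2^{-n}\eta$. We claim that for each $n$ and all $T\ge n$,

$$|g_{T-n}-\alpha_nx|\le C_nS\delta^{\eta_n},\qquad |h_{T-n}-K_nx^2|\le C_nS^2\delta^{\eta_n}. \tag{B.2}$$

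This is clear for $n=0$. Assume it for $n$. For any $\pi\in\Delta$, the next values of $S$ and $z$ are at most $HS$ and $Hz$, where $H=C(1+|P|+q)$ is square integrable. Hence, uniformly in $\pi$,

$$\mathrm Eg_{T-n}=r\alpha_nm_1(\pi)x+O(S\delta^{\eta_n}),\qquad
\mathrm Eh_{T-n}=r^2K_nm_2(\pi)x^2+O(S^2\delta^{\eta_n}).$$

Also $\lambda=\ell x+O(S\delta^\eta)$. The objective (2) at date $T-n-1$ is therefore $x^2F_n(\pi)+O(S^2\delta^{\eta_n})$.

If $\delta\le1/2$, strong concavity puts every maximizer within $O(\delta^{\eta_n/2})$ of $\pi_n$. If $\delta>1/2$, the same is true because $\Delta$ is bounded. This proves (B.2) for $n+1$.

**Step 2: proof of (a).** First we show that $\rho_n\to0$. Suppose instead that $\rho_n\downarrow\rho_\infty>0$. Then (B.1) gives $\pi_n\to0$. Since $r>1$, it follows that $\alpha_n\to\infty$ and $\alpha_n/K_n=\rho_n/\alpha_n\to0$. Thus

$$\frac{F_n}{r^2K_n}\longrightarrow\rho_\infty m_1^2-m_2$$

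uniformly on $\Delta$, and the limit is maximized at $0$. But its derivative at $0$ in the direction $\pi$ is $-2(1-\rho_\infty)\mu'\pi$. This is positive for some $\pi\in\Delta$, because $m<1$ and $\rho_\infty\le\rho_1<1$. We have a contradiction.

Fix $\rho\in(0,1/2)$ and choose $n$ with $\rho_n<\rho$. By (B.2), $g_{T-n}^2\le\rho h_{T-n}$ when $\delta$ is small, and $g_{T-n}\le Cz$ otherwise. Put $\Theta=\max\{r^2m,\mathrm Eq^2\}\ge1$. Jensen's inequality gives

$$g_t^2\le\rho h_t+C\Theta^{T-t}z^2\qquad(t\le T-n).$$

Let $\pi^*$ attain $m$, and let $\mathrm E^*$ denote expectation when $\pi^*$ is used. Comparing the equilibrium position with $\pi^*$ in (2), and using $g_{t+1}\ge0$, we get

$$h_t\le\mathrm E^*h_{t+1}+g_t^2+2\lambda_tg_t\le\mathrm E^*h_{t+1}+2g_t^2+\lambda_t^2 .$$

Consequently

$$(1-2\rho)h_t\le\mathrm E^*h_{t+1}+C\Theta^{T-t}S^2 .$$

Iterate this inequality along the path that always uses $\pi^*$. On that path, independence and Minkowski's inequality give $\mathrm E^*S_t^2\le C(1+t)^2\Theta^t$. Also $h_{T-n}\le CS^2$. Therefore

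$$h_0\le CT^3(1-2\rho)^{-T}\Theta^T .$$

Letting $T\to\infty$ and then $\rho\to0$ proves the upper bound on the rate.

Every strategy satisfies $\mathrm E_tX_{t+1}^2\ge r^2m(X_t+cY_t)^2$. Hence

$$\mathrm EX_T^2\ge\max\big\{(r^2m)^Tx_0^2,\ r^2mc^2y_0^2(\mathrm Eq^2)^{T-1}\big\},$$

which is the matching lower bound. The last assertion of (a) follows from $B_T\ge r^Tx_0$.

**Step 3: proof of (b).** We may assume $\bar q\ge1$. Now $m_1\ge1$ on $\Delta$, so $\alpha_n\ge r^n$. For $n\ge1$,

$$\kappa_n:=K_n-\alpha_n^2\ge(\rho_1^{-1}-1)\alpha_n^2 .$$

Choose $\ell'$ such that $\lambda_t\le\ell'x$ for $x\ge x_0$. Then fix $n\ge1$ with $4\ell'\alpha_n\le\kappa_n$, and drop the index from $\alpha_n,K_n,\kappa_n$. Put

$$T'=T-n,\qquad \beta=(\bar q/r)^{\eta_n}<1,\qquad
\mathcal S_t=\{x\ge r^tx_0,\ y\le\bar q^{\,t}y_0\}.$$

It suffices to consider large $T$.

Start from $(x,y)\in\mathcal S_t$ with $t\le T'$, and put $w=r^{T'-t}x$. Then $\mathrm EX_{T'}\ge w$ and $1+Y_{T'}\le C(\bar q/r)^{T'}w$. By (B.2) and Hölder's inequality, with $d=C\beta^{T'}$,

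$$|g_t-\alpha\,\mathrm EX_{T'}|\le d\,\mathrm EX_{T'},\qquad |h_t-K\,\mathrm EX_{T'}^2|\le d\,\mathrm EX_{T'}^2 .$$

In particular,

$$v_t\ge(\kappa-Cd)\,\mathrm EX_{T'}^2,\qquad h_t\le Cv_t\qquad\text{on }\mathcal S_t. \tag{B.3}$$

Let $e_t$ be the least number $\ge d$ such that $v_t\le\kappa(1+e_t)w^2$ on $\mathcal S_t$. It is finite by (B.2), and $e_{T'}\le Cd$. From (B.3) and $\mathrm EX_{T'}\ge w$ we obtain

$$\alpha w(1-Cd)\le g_t\le\alpha w(1+e_t+Cd)\qquad\text{on }\mathcal S_t. \tag{B.4}$$

For $t<T'$, consider the deviation $\pi=0$, and write $\mathrm E^0$ and $\operatorname{Var}^0$ for its moments. It leads to $\mathcal S_{t+1}$, and the next value of $w$ is a deterministic number in $[w,(1+C\beta^t)w]$. By (B.4) and the choice of $n$,

$$\operatorname{Var}^0g_{t+1}\le Cw^2e_{t+1}^2,\qquad
2\lambda_t(g_t-\mathrm E^0g_{t+1})\le\tfrac12\kappa\, r^{t-T'}w^2(e_t+Cd).$$

Insert these bounds into the equilibrium inequality

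$$v_t\le\mathrm E^0v_{t+1}+\operatorname{Var}^0g_{t+1}+2\lambda_t(g_t-\mathrm E^0g_{t+1}).$$

Take the supremum over $\mathcal S_t$, use $d\le C\beta^t$, and move the term in $e_t$ to the left. The result is

$$e_t\le(1+r^{t-T'})\big[(1+C\beta^t+Ce_{t+1})e_{t+1}+C\beta^t\big].$$

The sums of $r^{t-T'}$ and of $\beta^t$ over $t\le T'$ are bounded uniformly in $T$. Unrolling the recursion therefore gives a constant $C_1$ such that

$$\sum_{k=t+1}^{T'}e_k\le1\quad\Longrightarrow\quad e_t\le C_1\beta^t .$$

Choose $t_0$ with $C_1\beta^{t_0}/(1-\beta)\le1$. Backward induction yields $e_t\le C_1\beta^t$ for $t_0\le t\le T'$. By (B.3), $h_{t_0}\le Cr^{2T}x^2$ on $\mathcal S_{t_0}$.

For $t<t_0$, the same deviation gives $v_t\le\mathrm E^0h_{t+1}+2\lambda_t\sqrt{h_t}$. Together with (B.3), this implies

$$h_t\le C\,\mathrm E^0h_{t+1}+Cx^2\qquad\text{on }\mathcal S_t .$$

Since $t_0$ does not depend on $T$, applying this inequality $t_0$ times gives $h_0(x_0,y_0)\le Cr^{2T}$. ∎
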